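\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\dist}{dist}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title[Nonconvex shrinking projections]{Nonconvex shrinking projections for relatively quasi-nonexpansive multivalued mappings and equilibrium problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the shrinking projection method for an equilibrium problem and countably many relatively quasi-nonexpansive multivalued mappings to compact-valued mappings that satisfy neither the endpoint condition nor any condition on their best approximation operators. The solution set may then be nonconvex. The iterates approach the set of nearest solutions in norm and converge for a generic anchor, and a variant converges strongly for every anchor. If the values are only weakly compact and convex, no deterministic method always converges, even in Hilbert space. We also show that Eslamian's convergence theorem holds in a smooth, strictly convex and reflexive space if and only if the space is locally uniformly convex.
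\end{abstract}

\maketitle

\noindent{\bf Key words}: Shrinking projection method, equilibrium problem, multivalued mapping, endpoint condition, local uniform convexity.\\
\noindent{\bf 2020 Mathematics Subject Classification}: 47H10, 47H09, 47H04, 47J25, 46B20.

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, $B(x,r)$ is the closed ball with centre $x$ and radius $r$, and $\NN=\{1,2,\dots\}$. The nonempty subsets of $C$ form the family $N(C)$. Its closed bounded members form $CB(C)$, and its compact members form $K(C)$. We write $H$ for the Hausdorff distance. For $T:C\to N(C)$ put
$$F(T)=\{x\in C:x\in Tx\},\qquad P_Tx=\{z\in Tx:\|x-z\|=\dist(x,Tx)\}.$$

\begin{defn}
A mapping $T:C\to N(C)$ is
\begin{enumerate}
\item[(i)] nonexpansive if $H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$;
\item[(ii)] quasi-nonexpansive if $F(T)\ne\emptyset$ and this inequality holds for all $x\in C$ and $y\in F(T)$;
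\item[(iii)] closed if $x_n\to x$ and $\dist(x_n,Tx_n)\to0$ imply $x\in Tx$.
\end{enumerate}
\end{defn}

Convergence theorems for such mappings usually carry one of two further hypotheses. The first is the \emph{endpoint condition}, that $Tp=\{p\}$ at every solution $p$, as in Song and Wang \cite{sw}. The second, used by Shahzad and Zegeye \cite{sz}, imposes the nonexpansiveness assumption on $P_T$ in place of $T$. Both are strong restrictions: both exclude the constant mapping $Tx=\{-1,1\}$ on $[-1,1]$.

Fixed point constraints are often combined with an equilibrium problem \cite{bo}. For $F:C\times C\to\RR$, its solution set is
$$EP(F)=\{x\in C:F(x,y)\ge0\ \text{ for all }y\in C\}.$$

Suppose that $E$ is smooth, strictly convex and reflexive, so that the normalized duality mapping $J:E\to E^*$ is a bijection. Following Alber \cite{alber}, let
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
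Then
\begin{equation}\label{bounds}
(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2 .
\end{equation}
For a nonempty set $A\subset E$, convex or not, we put
$$\phi(v,A)=\inf_{z\in A}\phi(v,z),\qquad
\Pi_Aw=\{q\in A:\phi(q,w)\le\phi(v,w)\text{ for all }v\in A\}.$$
If $A$ is closed and convex, $\Pi_Aw$ consists of one point, the generalized projection of $w$, and we identify it with that point. In a Hilbert space $\Pi_Aw$ is the set $P_Aw$ of points of $A$ nearest to $w$.

\begin{defn}\label{rqn}
For nonempty $A,B\subset E$ let
$$\Phi(A,B)=\max\Big\{\sup_{a\in A}\inf_{b\in B}\phi(a,b),\ \sup_{b\in B}\inf_{a\in A}\phi(a,b)\Big\}.$$
A mapping $T:C\to N(C)$ is relatively quasi-nonexpansive if $F(T)\neq\emptyset$ and $\Phi(Tp,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in C$.
\end{defn}

This notion is due to Eslamian and Abkar; see \cite{es}. We use the order of the arguments on which the proof in \cite{es} relies. The definition printed there has the opposite order, which we discuss in Remark \ref{order}.

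The shrinking projection method was introduced by Takahashi, Takeuchi and Kubota \cite{ttk}. Takahashi and Zembayashi \cite{tz1} applied it to equilibrium problems in Banach spaces. For single-valued mappings, Kimura and Takahashi \cite{kt} weakened the geometric assumptions to reflexivity, strict convexity, the Kadec--Klee property and Fr\'echet differentiability of the norm. Later common solution theorems include \cite{qcw}, in uniformly smooth, strictly convex spaces with the Kadec--Klee property, and the recent Bregman version \cite{uba}, in uniformly smooth and uniformly convex spaces. For multivalued mappings, Eslamian obtained the following result. The conditions (A1)--(A4) are recalled in Section 2.

\begin{thm}[{\cite[Theorem 3.1]{es}}]\label{old}
Assume that $E$ is uniformly convex and uniformly smooth and that $F$ satisfies {\rm(A1)--(A4)}. Assume that $T_i:C\to N(C)$, $i\in\NN$, are such that every $P_{T_i}$ is a closed relatively quasi-nonexpansive mapping into $N(C)$, and that $\FF=EP(F)\cap\bigcap_iF(T_i)$ is nonempty. Starting from $x_0\in C$ and $C_0=C$, choose $z_{n,i}\in P_{T_i}x_n$ and put
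\begin{equation}\label{oldalg}
\begin{cases}
y_n=J^{-1}\big(a_{n,0}Jx_n+\sum_{i=1}^\infty a_{n,i}Jz_{n,i}\big),\\
u_n\in C:\ F(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}
\end{equation}
where $a_{n,i}\ge0$, $\sum_{i\ge0}a_{n,i}=1$ and $r_n>0$. If $\liminf_na_{n,0}a_{n,i}>0$ for each $i$ and $\liminf_nr_n>0$, then $x_n\to\Pi_\FF x_0$.
\end{thm}

In this theorem, and in the other hybrid projection theorems for multivalued mappings known to us, one point $z\in T_ix$ satisfies $\phi(p,z)\le\phi(p,x)$ for all solutions $p$ at once. This puts $\FF$ in a half-space at each step and forces $\FF$ to be convex. If only $T_i$ itself is relatively quasi-nonexpansive, the point $z$ depends on $p$. The set $\FF$ can then be disconnected, and \eqref{oldalg} can stop at a point outside $\FF$ (Example \ref{examples}).

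In this paper we cut with a union of half-spaces, one for each $z\in T_ix_n$. This union need not be convex, but it is weakly sequentially closed when $J(T_ix_n)$ is compact, and that is enough. We obtain the following results.
\begin{enumerate}
\item[(1)] Theorem \ref{main} contains Theorem \ref{old} together with its algorithm. In the same spaces it also covers all closed, compact-valued, relatively quasi-nonexpansive mappings, with no endpoint condition and no hypothesis on $P_{T_i}$. The iterates approach the set of nearest solutions, and they converge for a generic anchor.
\item[(2)] With a modified projection step, the whole sequence converges strongly to an almost nearest solution for every anchor (Theorem \ref{every}).
\item[(3)] Among smooth, strictly convex and reflexive spaces, Theorem \ref{old} is true exactly in the locally uniformly convex ones (Theorem \ref{char}). This class is strictly larger than that of \cite{kt}.
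\item[(4)] In (1) and (2), compact values cannot be replaced by weakly compact convex values, whatever deterministic algorithm is used (Theorem \ref{no}).
\end{enumerate}

As in \cite{kt}, we first study the projections onto a decreasing sequence of sets and identify the limit afterwards; see also \cite{bcw}. Nonconvex outer approximations have been used for weakly convex constraints by Bednarczuk et al.\ \cite{bbpr}. Iterations of a single operator whose values are finite unions of values of single-valued mappings are studied in \cite{tam,zas}.

\section{Preliminaries}

The space $E$ is \emph{locally uniformly convex} if $\|x_n\|=\|x\|=1$ and $\|x_n+x\|\to2$ imply $x_n\to x$. Such a space is strictly convex and has the \emph{Kadec--Klee property}: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. In a smooth reflexive space $J$ is norm-to-weak continuous. It is norm-to-norm continuous if the norm is Fr\'echet differentiable, in particular if $E$ is uniformly smooth. These facts can be found in \cite{dgz,phelps}.

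\begin{lem}\label{lur}
Let $E$ be smooth.
\begin{enumerate}
\item[(i)] If $E$ is locally uniformly convex and $\phi(x,z_n)\to0$, then $z_n\to x$.
\item[(ii)] If $E$ is not locally uniformly convex, there are unit vectors $e,e_n$ with $\langle e,Je_n\rangle\to1$ and $\inf_n\|e_n-e\|>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{bounds}, $\|z_n\|\to\|x\|$, and so $\langle x,Jz_n\rangle\to\|x\|^2$. We may assume $x\neq0$. For $e=x/\|x\|$ and $e_n=z_n/\|z_n\|$ we have $\|e+e_n\|\ge\langle e+e_n,Je_n\rangle\to2$. Hence $e_n\to e$ and $z_n\to x$.

(ii) Take unit vectors $e,v_n$ with $0<\lambda_n=\|e+v_n\|\to2$ and $v_n\not\to e$. Let $e_n=(e+v_n)/\lambda_n$. The numbers $\langle e,Je_n\rangle$ and $\langle v_n,Je_n\rangle$ are at most $1$ and have sum $\lambda_n$, so both tend to $1$. Since $v_n=\lambda_ne_n-e$, we have $e_n\not\to e$. Now pass to a subsequence.
\end{proof}

\begin{lem}\label{cut}
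Let $E$ be smooth, $x\in E$ and $\delta\ge0$. Let $Z\subset E$ be nonempty, with $JZ$ relatively norm compact. Then the set
$\{v\in E:\phi(v,Z)\le\phi(v,x)+\delta\}$
is weakly sequentially closed.
\end{lem}

\begin{proof}
We have
$$\phi(v,Z)-\phi(v,x)=\inf_{z\in Z}\big(\|z\|^2-\|x\|^2-2\langle v,Jz-Jx\rangle\big).$$
A weakly convergent sequence is bounded, so it converges uniformly on norm compact subsets of $E^*$. Thus the right side is a weakly sequentially continuous function of $v$.
\end{proof}

\begin{lem}\label{nested}
Let $E$ be reflexive, smooth and locally uniformly convex, and let $w\in E$. Let $\{D_n\}$ be a decreasing sequence of nonempty weakly sequentially closed sets with intersection $D$. Then every $\Pi_{D_n}w$ is nonempty. Suppose also that $D\ne\emptyset$ or that some $D_n$ is bounded, and let $q_n\in\Pi_{D_n}w$. Then every subsequence of $\{q_n\}$ has a further subsequence that converges strongly to a point of $\Pi_Dw$.
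\end{lem}

\begin{proof}
The function $\phi(\cdot,w)$ is coercive and weakly lower semicontinuous, which gives the first assertion. Since $q_n\in D_n$ and $\phi(q_n,w)\le\phi(v,w)$ for $v\in D$, the sequence $\{q_n\}$ is bounded under either hypothesis. Every subsequence therefore has a further subsequence $q_{n_k}\rightharpoonup q$. Then $q\in D$ and
$$\phi(q,w)\le\liminf_k\phi(q_{n_k},w)\le\limsup_k\phi(q_{n_k},w)\le\inf_{v\in D}\phi(v,w)\le\phi(q,w).$$
So $q\in\Pi_Dw$ and $\phi(q_{n_k},w)\to\phi(q,w)$. The latter gives $\|q_{n_k}\|\to\|q\|$, and the Kadec--Klee property gives $q_{n_k}\to q$.
\end{proof}

\begin{lem}[see \cite{phelps}]\label{asplund}
A continuous convex function on a reflexive Banach space is Fr\'echet differentiable at every point of a dense $G_\delta$ set.
\end{lem}

The usual conditions on the bifunction are the following, for all $x,y,z\in C$:
\begin{enumerate}
\item[(A1)] $F(x,x)=0$;
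\item[(A2)] $F(x,y)+F(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
\item[(A4)] $F(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}

\begin{lem}[\cite{bo,tz2}]\label{res}
Let $E$ be smooth, strictly convex and reflexive, and let $F$ satisfy {\rm(A1)--(A4)}. For $r>0$ and $x\in E$ there is exactly one point $u=S_rx\in C$ with
$$F(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0\qquad\forall y\in C.$$
Moreover:
\begin{enumerate}
\item[(i)] $\phi(p,S_rx)+\phi(S_rx,x)\le\phi(p,x)$ for all $p\in EP(F)$;
\item[(ii)] $EP(F)=\{p\in C:F(y,p)\le0\text{ for all }y\in C\}$, and this set is closed and convex.
\end{enumerate}
\end{lem}

\section{Main Results}

Let $T_i:C\to N(C)$, $i\in\NN$, and let $\FF=EP(F)\cap\bigcap_iF(T_i)$. We allow each $T_i$ to be of either of two kinds:
\begin{enumerate}
\item[(B1)] for every $x\in C$ there is $z\in T_ix$ such that $\phi(p,z)\le\phi(p,x)$ for all $p\in\FF$;
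\item[(B2)] for every $x\in C$, the set $J(T_ix)$ is relatively norm compact and $\phi(p,T_ix)\le\phi(p,x)$ for all $p\in\FF$.
\end{enumerate}
We call a point $z$ as in (B1) \emph{admissible}.

The mappings of Theorem \ref{old} satisfy (B1), and every $z\in P_{T_i}x$ is admissible, because $P_{T_i}p=\{p\}$ for $p\in\FF$. They are also closed, because $\dist(x,P_{T_i}x)=\dist(x,T_ix)$. Likewise, if $T_i$ is relatively quasi-nonexpansive and satisfies the endpoint condition, every $z\in T_ix$ is admissible.

The new case is (B2). Its inequality holds for \emph{every} relatively quasi-nonexpansive mapping, since $p\in T_ip$ gives $\phi(p,T_ix)\le\Phi(T_ip,T_ix)$. Its compactness requirement holds if $T_i$ has finite values. It also holds if $T_i$ has compact values and the norm is Fr\'echet differentiable.

\begin{thm}\label{main}
Let $E$ be reflexive, smooth and locally uniformly convex, and let $F$ satisfy {\rm(A1)--(A4)}. Let $T_i:C\to N(C)$, $i\in\NN$, be closed mappings with $\FF\ne\emptyset$. Let $I\subset\NN$, and suppose that $T_i$ satisfies {\rm(B1)} for $i\in I$ and {\rm(B2)} for $i\notin I$. Let $a_{n,i}\ge0$, $r_n>0$ and $\delta_n\ge0$ satisfy
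$$a_{n,0}+\sum_{i\in I}a_{n,i}=1,\quad \liminf_na_{n,i}>0\ \ (i\in I),\quad \liminf_nr_n>0,\quad\delta_n\to0 .$$
Fix an anchor $w\in E$ and put $C_0=C$. For $n\ge0$ choose any $x_n\in\Pi_{C_n}w$ and put
\begin{equation}\label{alg}
\begin{cases}
y_n=J^{-1}\big(a_{n,0}Jx_n+\sum_{i\in I}a_{n,i}Jz_{n,i}\big),\\
u_n=S_{r_n}y_n,\\
Q_n=\{v\in E:\phi(v,Z_{n,i})\le\phi(v,x_n)+\delta_n\ \ \forall i\in\{1,\dots,n+1\}\setminus I\},\\
C_{n+1}=\{v\in C_n\cap Q_n:\phi(v,u_n)\le\phi(v,x_n)\}.
\end{cases}
\end{equation}
Here $z_{n,i}\in T_ix_n$ is any admissible point. The set $Z_{n,i}$ is $T_ix_n$ or, more generally, any nonempty subset of $T_ix_n$ with $\phi(p,Z_{n,i})\le\phi(p,x_n)+\delta_n$ for all $p\in\FF$. Then the algorithm is well defined and the following hold.
\begin{enumerate}
\item[(i)] The sequence $\{x_n\}$ is relatively norm compact, and all its cluster points lie in $\Pi_\FF w$. Thus $\Pi_\FF w\ne\emptyset$ and $\dist(x_n,\Pi_\FF w)\to0$. If $\Pi_\FF w$ is a single point, $\{x_n\}$ converges strongly to it.
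\item[(ii)] If $\FF$ is convex, which is always so when $I=\NN$, then $x_n\to\Pi_\FF w$ for every $w$.
\item[(iii)] There is a dense $G_\delta$ set $G\subset E^*$, depending only on $\FF$, such that $\Pi_\FF w$ is a single point and $x_n\to\Pi_\FF w$ whenever $Jw\in G$. If the norm of $E$ is Fr\'echet differentiable, $J^{-1}G$ is a dense $G_\delta$ subset of $E$.
\end{enumerate}
\end{thm}

\begin{proof}
Steps 1 and 2 use only that $x_n\in C_n$, and not the rule by which $x_n$ is chosen.

\emph{Step 1. Each $C_n$ is weakly sequentially closed and contains $\FF$.}
This is clear for $n=0$. Assume it for $n$, and let $p\in\FF$. Write $z_{n,0}=x_n$ and $I_0=I\cup\{0\}$. By \eqref{bounds} and admissibility, $\|z_{n,i}\|\le\|x_n\|+2\|p\|$ for $i\in I_0$. So the series defining $Jy_n$ converges absolutely, and $\|y_n\|\le\|x_n\|+2\|p\|$. Convexity of the squared norm of $E^*$ gives
$$\Delta_n:=\sum_{i\in I_0}a_{n,i}\|z_{n,i}\|^2-\|y_n\|^2\ge0 .$$
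Expanding $\phi$, we find
\begin{equation}\label{mean}
\sum_{i\in I_0}a_{n,i}\phi(v,z_{n,i})=\phi(v,y_n)+\Delta_n\qquad\forall v\in E.
\end{equation}
For $v=p$ the left side is at most $\phi(p,x_n)$. Together with Lemma \ref{res}(i), this yields
\begin{equation}\label{fejer}
\phi(p,u_n)+\phi(u_n,y_n)+\Delta_n\le\phi(p,x_n).
\end{equation}
Also $p\in Q_n$ by the choice of the sets $Z_{n,i}$. Hence $p\in C_{n+1}$. Lemma \ref{cut}, applied to $\{u_n\}$ and to the sets $Z_{n,i}$, shows that $C_{n+1}$ is weakly sequentially closed. By Lemma \ref{nested}, the next iterate exists.

\emph{Step 2. Every strong cluster point $x$ of $\{x_n\}$ belongs to $\FF$.}
In this step all limits are taken along a subsequence on which $x_n\to x$. The sets $C_n$ are closed and decreasing, so $x$ lies in all of them. Therefore
$$\phi(x,u_n)\le\phi(x,x_n)\to0,$$
and $u_n\to x$ by Lemma \ref{lur}(i). Fix $p\in\FF$. As $J$ is norm-to-weak continuous, both $\phi(p,x_n)$ and $\phi(p,u_n)$ tend to $\phi(p,x)$. By \eqref{fejer}, $\phi(u_n,y_n)\to0$ and $\Delta_n\to0$. The points $y_n$ are bounded along the subsequence, so
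$$\phi(x,y_n)=\phi(u_n,y_n)+\|x\|^2-\|u_n\|^2-2\langle x-u_n,Jy_n\rangle\to0 .$$
Thus $y_n\to x$, and $Ju_n-Jy_n\rightharpoonup0$. Using also \eqref{mean} with $v=x$, we obtain
\begin{equation}\label{limits}
a_{n,i}\phi(x,z_{n,i})\to0\ \ (i\in I),\qquad
\langle y-u_n,Ju_n-Jy_n\rangle\to0\ \ (y\in C).
\end{equation}

For $i\in I$, the lower bound on $a_{n,i}$ gives $\phi(x,z_{n,i})\to0$. For $i\notin I$ and $n\ge i$, we have $x\in Q_n$, so there is $z_{n,i}\in Z_{n,i}$ with
$$\phi(x,z_{n,i})\le\phi(x,x_n)+\delta_n+2^{-n}\to0 .$$
In both cases Lemma \ref{lur}(i) gives $z_{n,i}\to x$. Hence $\dist(x_n,T_ix_n)\to0$, and $x\in F(T_i)$ because $T_i$ is closed.

Finally, (A2) and the definition of $u_n$ give
$$F(y,u_n)\le-F(u_n,y)\le\tfrac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\qquad\forall y\in C.$$
The right side tends to $0$ by \eqref{limits} and the lower bound on $r_n$. By (A4), $F(y,x)\le0$ for all $y\in C$. So $x\in EP(F)$ by Lemma \ref{res}(ii).

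\emph{Step 3. Proof of} (i).
Let $D=\bigcap_nC_n\supset\FF$. By Lemma \ref{nested}, $\{x_n\}$ is relatively norm compact and each cluster point $x$ minimizes $\phi(\cdot,w)$ over $D$. By Step 2, $x\in\FF$. Hence $x\in\Pi_\FF w$. The other assertions of (i) follow.

\emph{Step 4. Proof of} (ii).
The strictly convex function $\phi(\cdot,w)$ has at most one minimizer on a convex set. It remains to show that $\FF$ is convex when $I=\NN$. Let $x$ be a convex combination of points of $\FF$, and let $z\in T_ix$ be admissible. The affine function $\phi(\cdot,z)-\phi(\cdot,x)$ is nonpositive on $\FF$, and hence at $x$. So $\phi(x,z)=0$, that is, $x=z\in T_ix$. Since $EP(F)$ is convex, $x\in\FF$.

\emph{Step 5. Proof of} (iii).
We use a device of Asplund \cite{asp}. The function
$$f(\xi)=\sup_{p\in\FF}\big(2\langle p,\xi\rangle-\|p\|^2\big),\qquad\xi\in E^*,$$
is convex and satisfies $-\infty<f(\xi)\le\|\xi\|^2$, so it is continuous. By Lemma \ref{asplund} it is differentiable on a dense $G_\delta$ set $G$. If $q\in\Pi_\FF w$, the supremum for $\xi=Jw$ is attained at $q$, and so $2q\in\partial f(Jw)$. For $Jw\in G$ there is thus only one such $q$, and (i) applies. Lemma \ref{lur}(i) shows that $J^{-1}$ is norm-to-norm continuous. If the norm is Fr\'echet differentiable, $J$ is therefore a homeomorphism, which gives the last assertion.
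\end{proof}

For $I=\NN$ and $w\in C$ we have $x_0=w$ and $Q_n=E$, and the algorithm is exactly \eqref{oldalg}. So Theorem \ref{old} is a special case of Theorem \ref{main}.

If several solutions are equally near to $w$, the iterates can oscillate between them (Example \ref{examples}). We prevent this by confining them to a list of small balls, each of which is kept until the cuts make the list infeasible. The bookkeeping is modelled on the finite injury arguments of computability theory \cite{soare}.

\begin{thm}\label{every}
Assume the hypotheses of Theorem \ref{main}. Let $w\in E$, $\varepsilon>0$ and $\varepsilon_k=2^{1-k}\varepsilon$. Start with $C_0=C$, $x_0=\Pi_Cw$ and the list $L_0=(B(x_0,\varepsilon_1))$. Given $C_n$, $x_n$ and $L_n=(B_1,\dots,B_m)$, define $C_{n+1}$ by \eqref{alg} and put
$$\begin{cases}
k_n=\max\{k\in\{0,\dots,m\}:C_{n+1}\cap B_1\cap\dots\cap B_k\ne\emptyset\},\\
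x_{n+1}\in\Pi_{C_{n+1}\cap B_1\cap\dots\cap B_{k_n}}w,\\
L_{n+1}=\big(B_1,\dots,B_{k_n},B(x_{n+1},\varepsilon_{k_n+1})\big).
\end{cases}$$
Then $\{x_n\}$ converges strongly to a point $x\in\FF$. Moreover, if $d=\min_{p\in\FF}\phi(p,w)^{1/2}$, then
$$\phi(x,w)\le(d+\varepsilon)^2+4\varepsilon\|w\|.$$
In a Hilbert space, $\|x-w\|\le\dist(w,\FF)+\varepsilon$.
\end{thm}

\begin{proof}
Closed balls are weakly closed. By Step 1 above and Lemma \ref{nested}, the algorithm is well defined and $x_n\in C_n$.

We show by induction on $k$ that $k_n\ge k$ for all large $n$. This is trivial for $k=0$. Suppose that $k_n\ge k$ for $n\ge N$. Then the first $k$ balls of $L_n$ are the same for all $n\ge N$. Let $A$ be their intersection, with $A=E$ if $k=0$. Suppose, for a contradiction, that $k_n=k$ at infinitely many indices $N\le n_1<n_2<\cdots$. Then
$$x_{n_j+1}\in\Pi_{A\cap C_{n_j+1}}w .$$
The sets $A\cap C_{n_j+1}$ are nonempty, decreasing and weakly sequentially closed. They are bounded if $k\ge1$, and they contain $\FF$ if $k=0$. By Lemma \ref{nested} there are a point $q\in A\cap\bigcap_nC_n$ and an index $j$ with $\|x_{n_j+1}-q\|\le\varepsilon_{k+1}$. So $q$ lies in the first $k+1$ balls of $L_{n_j+1}$ and in every $C_n$. These balls are then never discarded, and $k_n\ge k+1$ for all $n>n_j$. This contradicts $k_{n_{j+1}}=k$ and completes the induction.

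It follows that, for each $k$, the $k$th ball of $L_n$ is eventually constant and contains all but finitely many iterates. Its radius is $\varepsilon_k$, so $\{x_n\}$ is a Cauchy sequence. By Step 2 above, its limit $x$ lies in $\FF$.

The centre $c$ of the final first ball belongs to $\Pi_{C_l}w$ for some $l$. Since $\FF\subset C_l$, we have $\phi(c,w)\le d^2$. Also $\|x-c\|\le\varepsilon$. This proves the Hilbert space estimate. In general $\|c\|\le\|w\|+d$ by \eqref{bounds}, and so
\begin{align*}
\phi(x,w)&=\phi(c,w)+\|x\|^2-\|c\|^2-2\langle x-c,Jw\rangle\\
&\le d^2+\varepsilon(2\|c\|+\varepsilon)+2\varepsilon\|w\|\le(d+\varepsilon)^2+4\varepsilon\|w\|.\qedhere
\end{align*}
\end{proof}

Local uniform convexity cannot be weakened, even for single-valued mappings.

\begin{thm}\label{char}
For a smooth, strictly convex and reflexive Banach space $E$, the following are equivalent.
\begin{enumerate}
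\item[(a)] $E$ is locally uniformly convex.
\item[(b)] For all $C$, $F$, $\{T_i\}$ and $x_0$ as in Theorem \ref{old}, the sequence \eqref{oldalg} converges strongly to $\Pi_\FF x_0$, provided that $\limsup_na_{n,i}>0$ for each $i\in\NN$ and $\limsup_nr_n>0$.
\item[(c)] The sequence \eqref{oldalg} converges weakly to a point of $\FF$ for all such data with $C=E$, all $T_i$ equal to one single-valued mapping, $a_{n,i}=2^{-i-1}$ and $r_n=1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Step 1 of the proof of Theorem \ref{main} applies, and now the sets $C_n$ are convex. By Lemma \ref{nested}, the whole sequence converges to $x=\Pi_Dx_0$, where $D=\bigcap_nC_n\supset\FF$. No lower bounds on the parameters were used to derive \eqref{limits}, so \eqref{limits} holds along the whole sequence. We finish Step 2 for each $i$ along a subsequence on which $a_{n,i}$ is bounded away from $0$, and for $F$ along a subsequence on which $r_n$ is bounded away from $0$. Thus $x\in\FF$, and $x=\Pi_\FF x_0$.

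(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that (a) fails. Take $e,e_n$ from Lemma \ref{lur}(ii), and $\eta\in(0,1]$ with $\|e_n-e\|\ge\eta$ for all $n$. By strict convexity, $\gamma_n=1-\langle e,Je_n\rangle$ is positive. Passing to a subsequence, we may assume $\gamma_n\le2^{-n}$ for $n\ge0$. Let
$$t_0=1,\qquad t_{n+1}=t_n(1-\gamma_n/4).$$
Then $t_n$ decreases strictly to a limit $t\ge1-\sum_n\gamma_n/4\ge1/2$.

Define $T(t_ne)=t_ne_n$ for $n\ge0$, and $Tv=0$ at all other points $v\in E$. For every $v$ we have $\|Tv\|\le\|v\|$ and $\|v-Tv\|\ge\eta\|v\|$. So $F(T)=\{0\}$, and $T$ is closed and relatively quasi-nonexpansive. Let $g(v)=2\dist(v,\RR e)$ and $F(u,v)=g(v)-g(u)$. Then (A1)--(A4) hold, $EP(F)=\RR e$ and $\FF=\{0\}$.

Take $x_0=e$. We claim that $x_n=t_ne$ and $C_n\supset\{v:\langle v,Je\rangle\le t_n\}$ for all $n$. This holds for $n=0$; assume it for $n$. Then $Jy_n=t_n(Je+Je_n)/2$. Put
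$$s_n=\langle e,Jy_n\rangle=t_n(1-\gamma_n/2).$$
The functional $Jy_n-J(s_ne)$ vanishes at $e$ and has norm at most $2$. Hence
$$\langle y-s_ne,Jy_n-J(s_ne)\rangle\le g(y)=F(s_ne,y)\qquad\forall y\in E,$$
which says that $u_n=s_ne$. Since $s_n<t_n$, the inequality $\phi(v,u_n)\le\phi(v,x_n)$ is equivalent to $\langle v,Je\rangle\le(t_n+s_n)/2=t_{n+1}$. So $C_{n+1}$ is this half-space. For $v\in C_{n+1}$,
$$\phi(v,e)\ge(1-\langle v,Je\rangle)^2\ge(1-t_{n+1})^2=\phi(t_{n+1}e,e).$$
Thus $x_{n+1}=t_{n+1}e$, which proves the claim. Now $x_n\to te\notin\FF$, and (c) fails.
\end{proof}

\begin{rem}
The spaces of \cite{kt} are locally uniformly convex. Indeed, let $e,e_n$ be unit vectors in such a space with $\langle e,Je_n\rangle\to1$. \v Smulian's lemma \cite{dgz} gives $Je_n\to Je$, and so $\langle e_n,Je\rangle\to1$. Reflexivity and strict convexity give $e_n\rightharpoonup e$, and the Kadec--Klee property gives $e_n\to e$. Now use Lemma \ref{lur}(ii).

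The inclusion is strict. The equivalent norm on $\ell_2$ given by
$$|\xi|^2=\max\Big\{\xi_1^2,\sum_{k\ge2}\xi_k^2\Big\}+\sum_{k\ge1}2^{-k}\xi_k^2$$
is strictly convex. It fails the Kadec--Klee property, as the sums of the first and the $k$th coordinate vectors show. Its dual norm $|\cdot|_*$ is therefore smooth but not Fr\'echet differentiable. The same is true of the uniformly convex norm $(\|\cdot\|_2^2+|\cdot|_*^2)^{1/2}$.

On the other hand, De Bernardi and Somaglia \cite{ds} showed that $\ell_2$ has a smooth, strictly convex equivalent norm with the Kadec--Klee property that is not locally uniformly convex. By Theorem \ref{char}, the conclusion of Theorem \ref{old} fails for that norm.
\end{rem}

\begin{rem}\label{order}
The inequality printed in \cite[Definition 1.2]{es} is $\Phi(Tx,Tp)\le\phi(x,p)$. It agrees with Definition \ref{rqn} in Hilbert spaces, but in general Theorem \ref{old} would be false with that order. Let $C=E=(\RR^2,\|\cdot\|_4)$, $F=0$, $p=(1,2)$ and $x_0=(8,-1)$, so that $\langle x_0,Jp\rangle=0<\langle p,Jx_0\rangle$. Let all $T_i$ equal $T$, where $Tx_0=-x_0$ and $Tx=p$ for $x\ne x_0$. Then $T$ is closed, $\FF=\{p\}$ and $\phi(Tx,p)\le\phi(x,p)$ for all $x$. But $u_0=(2a_{0,0}-1)x_0$ and $\phi(p,-x_0)>\phi(p,x_0)$. So $p\notin C_1$ when $a_{0,0}$ is small.
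\end{rem}

\section{Some Applications to Hilbert Spaces}

In a real Hilbert space $\HH$ we have $\phi(v,Z)=\dist(v,Z)^2$, and every compact-valued quasi-nonexpansive mapping satisfies (B2). A nonexpansive mapping $T$ with closed values is closed, because $\dist(x,Tx)\le2\|x-x_n\|+\dist(x_n,Tx_n)$. So the next theorem applies, in particular, to all compact-valued nonexpansive mappings for which $\FF\ne\emptyset$.

\begin{thm}\label{hilbert}
Let $C\subset\HH$ be nonempty, closed and convex, and let $F$ satisfy {\rm(A1)--(A4)}. Let $T_i:C\to K(C)$, $i\in\NN$, be closed and quasi-nonexpansive, with $\FF\ne\emptyset$. Let $r_n>0$ and $\liminf_nr_n>0$. Starting from $x_0\in C$ and $C_0=C$, put
$$\begin{cases}
u_n=S_{r_n}x_n,\\
Q_n=\{v\in\HH:\dist(v,T_ix_n)\le\|v-x_n\|\ \text{ for }1\le i\le n+1\},\\
C_{n+1}=\{v\in C_n\cap Q_n:\|v-u_n\|\le\|v-x_n\|\},\\
x_{n+1}\in P_{C_{n+1}}x_0 .
\end{cases}$$
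Then $\dist(x_n,P_\FF x_0)\to0$. For all $x_0$ in a dense $G_\delta$ subset of $C$, the set $P_\FF x_0$ is a single point and $x_n\to P_\FF x_0$. If the projection step is modified as in Theorem \ref{every}, then for every $x_0\in C$ the sequence converges strongly to some $x\in\FF$ with $\|x-x_0\|\le\dist(x_0,\FF)+\varepsilon$.
\end{thm}

\begin{proof}
Apply Theorems \ref{main} and \ref{every} with $I=\emptyset$, $\delta_n=0$, $Z_{n,i}=T_ix_n$ and $w=x_0$. Only genericity relative to $C$ remains, and for this we use the argument of Stechkin \cite{st}. Let $U_k$ be the set of $x\in C$ for which there is $\eta>0$ such that
$$\{p\in\FF:\|x-p\|<\dist(x,\FF)+\eta\}$$
has diameter less than $1/k$. Each $U_k$ is open in $C$, and a point of $\bigcap_kU_k$ has only one nearest point in $\FF$. Given $x\in C$, take $q\in P_\FF x$, which exists by Theorem \ref{main}(i). For $0<t<1$, the point $x'=(1-t)x+tq\in C$ satisfies
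$$\|x'-p\|^2-\|x'-q\|^2=(1-t)\big(\|x-p\|^2-\|x-q\|^2\big)+t\|p-q\|^2\ge t\|p-q\|^2$$
for all $p\in\FF$. So $x'\in\bigcap_kU_k$, and this intersection is dense in $C$.
\end{proof}

\begin{rem}
If $C$ has finite diameter $R$, one may take for $Z_{n,i}$ a finite $\eta_n$-net of $T_ix_n$, where $\eta_n\to0$, and $\delta_n=2R\eta_n+\eta_n^2$. Each $C_n$ is then a finite union of intersections of $C$ with polyhedra, and each step reduces to finitely many convex problems. Their number may grow very quickly, and we make no claim of efficiency.
\end{rem}

\begin{ex}\label{examples}
Let $C=[-1,1]$ and $F=0$.

(i) Let $T_1x=\{-1,1\}$, and $T_ix=\{1\}$ for $i\ge2$. These mappings are nonexpansive and $\FF=\{1\}$. Take $x_0=-1/2$, $a_{n,0}=1/2$, $a_{n,1}=3/8$, and $a_{n,i}=2^{-i-2}$ for $i\ge2$. Then \eqref{oldalg} gives $u_n=y_n=x_n=-1/2$ for all $n$. The sequence of Theorem \ref{hilbert} converges to $1$.

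(ii) Let $T_ix=\{-1,1\}$ for all $i$, and let $x_0=0$. In Theorem \ref{hilbert} we get $C_1=[-1,-1/2]\cup[1/2,1]$. Each later step removes the inner half of a longest one of the two intervals. So both $-1$ and $1$ are cluster points, and exceptional anchors do occur.
\end{ex}

We close by showing that no other algorithm can dispense with compactness. For fixed $C$ and $F$, a \emph{deterministic method} is a sequence of rules that determine a query $q_n\in C$ and an output $x_n\in\HH$ from the sets $Tq_0,\dots,Tq_{n-1}$, for $n\ge0$. The rules are arbitrary functions. They may use $F$ in any way and need not be computable or measurable. Methods that evaluate $T$ finitely many times per step are included, by repeating outputs.

\begin{thm}\label{no}
Let $C$ be the closed unit ball of an infinite-dimensional Hilbert space $\HH$. There is a bifunction $F$ satisfying {\rm(A1)--(A4)} with the following property. For every deterministic method there is a nonexpansive mapping $T:C\to CB(C)$, whose values are closed balls, such that $F(T)\cap EP(F)\neq\emptyset$ but $\{x_n\}$ does not converge, even weakly, to a point of $F(T)\cap EP(F)$.
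\end{thm}

\begin{proof}
Let $\Sigma$ be the set of finite sequences of positive integers, and let $|s|$ be the length of $s\in\Sigma$. A tree is a subset of $\Sigma$ that is closed under taking initial segments. The trees form a closed subset $\mathrm{Tr}$ of $\{0,1\}^\Sigma$. We use the classical fact that the set $\mathrm{IF}$ of trees with an infinite branch is not Borel \cite[Section 27.A]{kech}.

\emph{Step 1. A system of balls.}
Let $\theta_m=10^{-m-1}$ and fix a unit vector $c_\emptyset$. Given a unit vector $c_s$ with $|s|=m$, choose an orthonormal sequence $\{e_{s,j}\}_{j\in\NN}$ orthogonal to $c_s$, and put
$$c_{sj}=\cos(\theta_m/2)\,c_s+\sin(\theta_m/2)\,e_{s,j}.$$
Then $\|c_{sj}-c_s\|\le\theta_m/2\le\|c_{sj}-c_{sl}\|$ for $j\ne l$. Let $D_s=B(c_s,2\theta_{|s|})$. The balls $D_{sj}$, $j\in\NN$, have radius $\theta_m/5$, so they are pairwise disjoint and contained in $B(c_s,\theta_m)\subset D_s$. Hence, for each $v\in\HH$, the set $\Sigma(v)=\{s:v\in D_s\}$ is closed under initial segments and has at most one member of each length.

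\emph{Step 2. The mappings.}
For $s\in\Sigma$ and $\tau\in\mathrm{Tr}$ define
$$b_s(v)=\min\big\{\theta_{|s|},(2\theta_{|s|}-\|v-c_s\|)^+\big\},$$
$$h_\tau(v)=\sum_{m=0}^\infty2^{-m-1}\Big(\theta_m-\sup_{s\in\tau,\,|s|=m}b_s(v)\Big),$$
where an empty supremum is $0$. The function $h_\tau$ is $1$-Lipschitz, and $0\le h_\tau\le1/10$. Since $b_s$ vanishes outside $D_s$, each supremum has at most one nonzero term. So $h_\tau(v)=0$ exactly when, for every $m$, some $s\in\tau$ of length $m$ satisfies $\|v-c_s\|\le\theta_m$. In that case these sequences $s$ lie in $\Sigma(v)$ and form an infinite branch of $\tau$. Conversely, along an infinite branch of $\tau$ the centres $c_s$ converge to a unit vector $v$ with $h_\tau(v)=0$ and $\|v-c_\emptyset\|\le1/10$.

Put $\rho_\tau(0)=0$, and $\rho_\tau(x)=\|x\|\cos h_\tau(x/\|x\|)$ for $x\ne0$. Let $x,y\neq0$ make an angle $\gamma\in[0,\pi]$, and write $\alpha=h_\tau(x/\|x\|)$ and $\beta=h_\tau(y/\|y\|)$. Then $|\alpha-\beta|\le\gamma$. The numbers $\rho_\tau(x)$ and $\rho_\tau(y)$ are the first coordinates of the plane vectors $\|x\|(\cos\alpha,\sin\alpha)$ and $\|y\|(\cos\beta,\sin\beta)$. Therefore
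$$|\rho_\tau(x)-\rho_\tau(y)|^2\le\|x\|^2+\|y\|^2-2\|x\|\|y\|\cos(\alpha-\beta)\le\|x-y\|^2 .$$
Since also $0\le\rho_\tau(x)\le\|x\|$, the formula
$$T_\tau x=B(0,\rho_\tau(x))$$
defines a nonexpansive mapping from $C$ into $CB(C)$. A nonzero point $x\in C$ is fixed exactly when $h_\tau(x/\|x\|)=0$.

Let $g(x)=(1/2-\langle x,c_\emptyset\rangle)^+$ and $F(x,y)=g(y)-g(x)$. Then (A1)--(A4) hold and $EP(F)=\{x\in C:\langle x,c_\emptyset\rangle\ge1/2\}$. By the above,
\begin{equation}\label{if}
F(T_\tau)\cap EP(F)\ne\emptyset\quad\Longleftrightarrow\quad\tau\in\mathrm{IF}.
\end{equation}

\emph{Step 3. Every method succeeds on a Borel set of trees.}
Fix $v$. Each term of the uniformly convergent series for $h_\tau(v)$ depends on at most one coordinate of $\tau$, so $h_\tau(v)$ is continuous in $\tau$. Moreover, $h_\tau(v)$ depends only on $\tau\cap\Sigma(v)$. This is an initial part of the chain $\Sigma(v)$, so there are only countably many possibilities for it. Thus, for fixed $x$, the function $\tau\mapsto\rho_\tau(x)$ is continuous and has countable range. As each $\rho_\tau$ is $1$-Lipschitz, $(\tau,x)\mapsto\rho_\tau(x)$ is continuous.

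Now apply a given method to $T_\tau$. We claim that, for each $n$, the list $(T_\tau q_0,\dots,T_\tau q_{n-1})$ is constant on each piece of some countable Borel partition of $\mathrm{Tr}$. This is trivial for $n=0$. If it holds for $n$, then $q_n$ is constant on each piece, and the value of $\rho_\tau(q_n)$ splits that piece into countably many Borel sets. This proves the claim.

Consequently each output $x_n(\tau)$ is a Borel function of $\tau$ with countable range. All outputs thus lie in one separable closed subspace $\HH_0$. A sequence in $\HH_0$ converges weakly exactly when it is bounded and its coordinates in a fixed orthonormal basis converge. So the set $W$ of trees for which $\{x_n(\tau)\}$ converges weakly is Borel, and the weak limit $x(\tau)$ is a Borel function from $W$ to $\HH_0$. The method succeeds for $T_\tau$ exactly when $\tau$ belongs to the Borel set
$$A=\{\tau\in W:x(\tau)\in EP(F),\ \rho_\tau(x(\tau))=\|x(\tau)\|\}.$$
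By \eqref{if}, $A\subset\mathrm{IF}$. Since $\mathrm{IF}$ is not Borel, there is $\tau\in\mathrm{IF}\setminus A$, and $T=T_\tau$ has the required properties.
\end{proof}

\end{document}
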